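\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Optimal distortion and dimension for linear embeddings\\ of the block $\ell_1/\ell_2$ norm into $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krahmer and Ward showed that the interpolation norms $\|x\|_{1,2,s}$ of $K$ points are preserved up to distortion about $2.59$ by a random linear map into $\ell_1^m$ with $m$ of order $s\log K$. We determine both the best distortion and the best dimension. The optimal distortion, uniformly in $s$, is a constant $D_1\in(1.80,1.82)$, given by a variational problem for compound Poisson variables. It is the first of a sequence of thresholds $D_J\in(J,J+1)$. For distortion $D_J<D<D_{J+1}$ and $K\ge 2s$, the number of rows that is necessary and sufficient is of order
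$$ s+\frac{s^{1/J}\log K}{\log (2s)}. $$
The upper bounds are attained by random matrices that do not depend on the points. The lower bounds hold for all linear maps.
\end{abstract}

\section{Introduction}

By the Johnson--Lindenstrauss Lemma \cite{JL}, the Euclidean norms of any $K$ points in $\R^n$ are preserved up to distortion $1+\eps$ by a linear map into $\mathcal O(\eps^{-2}\log K)$ dimensions. The map can be drawn at random without looking at the points. In a wide range of parameters, no linear map uses substantially fewer dimensions \cite{LN}; see \cite{Jain} for the sharp bound in the full range.

The situation in $\ell_1$ is different. At constant distortion, a linear map may need a number of rows proportional to the number of points \cite{CS,LMN}. Positive results require structure, and the standard example is sparsity: a sparse binary matrix with $\mathcal O(\eps^{-2}s\log n)$ rows can preserve the $\ell_1$ norm of all $s$-sparse vectors up to distortion $1+\eps$ \cite{BGIKS}.

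Krahmer and Ward \cite{KW} connected these facts through one family of norms. Given $x\in\R^n$, sort its coordinates by decreasing magnitude and cut the list into consecutive blocks $S_1,S_2,\dots$ of length $s$, padding with zeros if needed. Set
$$ \|x\|_{1,2,s}=\Big(\sum_{\ell}\|x_{S_\ell}\|_1^2\Big)^{1/2}. $$
This is a norm. It is Euclidean for $s=1$, and it agrees with $\|x\|_1$ on $s$-sparse vectors. Their main theorem reads as follows.

\begin{prop}[From \cite{KW}]\label{kw}
Let $s$ divide $m$. Let $\Psi\in\R^{m\times n}$ be a suitably normalized random matrix with $m/s$ independent Gaussian entries, in random positions, in each column. Then each fixed $x\neq0$ satisfies
$$ (0.63-\eps)\|x\|_{1,2,s}\le\|\Psi x\|_1\le(1.63+\eps)\|x\|_{1,2,s} $$
with probability at least
$1-4ne^{-\eps^2m/8}-2\exp\big(-\frac{\eps^2m}{4\pi s}\|x\|_{1,2,s}^2/\|x\|_2^2\big)$.
\end{prop}

For $K$ points this gives distortion $2.59$ with $m=\mathcal O(s\log K+\log n)$. It is also shown in \cite{KW} that this particular ensemble cannot achieve distortion below $\sqrt2$ for large $s$. We know of no later improvement of Proposition \ref{kw}; the survey \cite{GGKC} also discusses it.

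\subsection{Contribution of this work}

We find the optimal distortion over all linear maps, and the optimal number of rows as a function of the distortion.

Let $\mathcal L$ be the set of nonzero finite measures on $(0,\infty)$ with bounded support. For $\nu\in\mathcal L$ of total mass $\lambda$, let $Z_\nu$ be the sum of a Poisson$(\lambda)$ number of independent jumps, each with a random sign and with magnitude distributed as $\nu/\lambda$. Put
$$ \alpha(\nu)=\int w\,d\nu(w),\qquad \beta(\nu)=\Big(\frac2\pi\int w^2\,d\nu(w)\Big)^{1/2},\qquad \gamma(\nu)=\E|Z_\nu|. $$
For $J\in\N$ define
\begin{equation}\label{DJ}
F_J(\nu)=\Big(\frac{\alpha(\nu)}{\gamma(\nu)}+J-1\Big)^2+\Big(\frac{\beta(\nu)}{\gamma(\nu)}\Big)^2,
\qquad D_J=\inf_{\nu\in\mathcal L}\sqrt{F_J(\nu)}.
\end{equation}
We check in the appendix that
\begin{equation}\label{numerics}
1.80<D_1<1.82,\qquad J<D_J<\sqrt{(J+0.336)^2+1.514}<J+1.
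\end{equation}
Our first result is the improved embedding theorem.

\begin{theorem}\label{main}
Fix $J\in\N$ and $D>D_J$. There are $C,c>0$, depending only on $J$ and $D$, with the following property. For all $n,s\in\N$ and $m\ge Cs$ there is a random matrix $\Psi\in\R^{m\times n}$ with i.i.d.\ columns such that each fixed $x\ne0$ satisfies
\begin{equation}\label{embed}
\|x\|_{1,2,s}\le\|\Psi x\|_1\le D\|x\|_{1,2,s}
\end{equation}
with probability at least
$$ 1-C\exp\Big(-cm\max\Big\{\frac{\log(2s)}{s^{1/J}},\ \frac{\|x\|_{1,2,s}^2}{s\|x\|_2^2}\Big\}\Big). $$
\end{theorem}

Our second result shows that this is sharp, even for maps chosen with knowledge of the points. Let $m(s,K,D)$ be the least $m$ such that, for every $n$ and every $X\subset\R^n$ with $|X|\le K$, some matrix with $m$ rows satisfies \eqref{embed} for all $x\in X$.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(a)] If $D<D_1$, then for every sufficiently large $s$ there is a finite set on which no matrix, with any number of rows, satisfies \eqref{embed}.
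\item[(b)] If $D_J<D<D_{J+1}$, then for all $s\ge1$ and $K\ge2$,
$$ m(s,K,D)\asymp \min\Big\{K,\ s+\frac{s^{1/J}\log K}{\log(2s)}\Big\}, $$
with implied constants depending only on $D$.
\end{enumerate}
\end{theorem}

\noindent These results improve on Proposition \ref{kw} in three ways.
\begin{enumerate}
\item The distortion drops from $2.59$ to any number above $D_1<1.82$, and $D_1$ is optimal. It remains optimal for nonlinear embeddings; see Section \ref{discussion}.
\item At this smaller distortion, $\mathcal O(s+s\log K/\log(2s))$ rows suffice, with no dependence on $n$. For instance, $s^{\mathcal O(1)}$ points need only $\mathcal O(s)$ rows.
\item A slightly larger distortion gives a polynomial saving. The coefficient of $\log K$ becomes $\mathcal O(\sqrt s/\log(2s))$ at distortion $2.65$. At distortion $4$, the value in the abstract of \cite{KW}, its exact order is $s^{1/3}/\log(2s)$.
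\end{enumerate}

\begin{remark}
Several of our tools have precedents. Infinitely divisible variables were used to embed Orlicz spaces into $L_1$ by Bretagnolle and Dacunha-Castelle \cite{BDC}, and the symmetric subspaces of $L_1$ were described up to constants by Kwapie\'n and Sch\"utt \cite{KS}. Our Khintchine-type inequality follows Haagerup's Fourier method \cite{Haa}, which Havrilla and Tkocz \cite{HT} applied to variables with an atom at zero. Stacking sketches of several scales appears in the work of Verbin and Zhang \cite{VZ}. Li, Woodruff and Yasuda \cite{LWY} used it to trade distortion $\mathcal O(1/\theta)$ against roughly $d^\theta$ rows when sketching the entrywise $\ell_1$ norm of a matrix with $d$ columns, with constant success probability. Row counts with a logarithm in the denominator occur in the work of Indyk and Razenshteyn \cite{IR} on structured sparse vectors. Our passage from a hard distribution to a hard finite set follows Larsen and Nelson \cite{LN}.
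\end{remark}

\subsection{Outline of the proofs}

Consider a matrix whose entries behave like copies of $Z_{\nu/s}$. After normalization it stretches a single spike by about $\alpha(\nu)$, a long flat tail by about $\beta(\nu)$, and a flat $s$-sparse vector by $\gamma(\nu)$. As observed in \cite{KW}, a spike and a tail combine in the $\ell_2$ sense in the block norm, while their images combine in the $\ell_1$ sense. The distortion is therefore at least about $\sqrt{\alpha^2+\beta^2}/\gamma$. In Section \ref{analytic} we show that, for a suitable near-minimizer of \eqref{DJ}, no other vectors are worse.

The failure probability is governed by very sparse vectors, whose few columns may cancel. We protect them with $J-1$ denser matrices, each of which adds $1$ to the stretch of a spike. Their analysis is in Section \ref{combinatorial}, and Theorem \ref{main} is proved in Section \ref{proofmain}.

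In Section \ref{proofsharp} we show that every embedding has this structure. We sort the entries of each row by size. The entries near the quantile $1/s$ produce a measure $\nu$. An entropy argument shows that, if there are too few rows, then $J$ further ranges of quantiles must each carry almost unit mass. This forces distortion at least $D_{J+1}$, up to an arbitrarily small error.

\subsection{Notation}

We abbreviate $\|x\|=\|x\|_{1,2,s}$. Note that $\|x\|_2\le\|x\|\le\min\{\|x\|_1,\sqrt s\|x\|_2\}$. The vectors $x_{(k,l]}$ and $x_{>k}$ are obtained from $x$ by setting the coordinates outside the indicated range to zero. We append zero coordinates whenever convenient. Logarithms are natural.

For a measurable function $\phi\ge0$, put
$$ I[\phi]=\frac2\pi\int_0^\infty\frac{1-e^{-\phi(t)}}{t^2}\,dt . $$
Since $|y|=\frac2\pi\int_0^\infty(1-\cos ty)t^{-2}dt$, a random variable $Y$ with characteristic function $e^{-\phi}$ has $\E|Y|=I[\phi]$. In particular,
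$$ \gamma(\nu)=I[\psi_\nu],\qquad\text{where}\quad \psi_\nu(t)=\int(1-\cos tw)\,d\nu(w). $$
The functional $I$ is increasing and concave, $I[0]=0$, and $I[\phi(a\,\cdot)]=aI[\phi]$ for $a>0$. The inequalities $1-e^{-u}\le u$ and $1-\cos u\le u^2/2$ give
\begin{equation}\label{gab}
\gamma(\nu)\le\min\{\alpha(\nu),\beta(\nu)\}.
\end{equation}
To \emph{dilate} $\nu$ by $a>0$ is to take its image under $w\mapsto aw$. This multiplies each of $\alpha,\beta,\gamma$ by $a$.

\section{Proof ingredients}

\subsection{Concentration lemmas}

A \emph{layer} with $M$ rows and weights $w_1,\dots,w_d>0$ is the random matrix $\Phi\in\R^{M\times n}$ whose $k$th column is
$$ \sum_{i=1}^d w_i\,\sigma_{k,i}\,e_{h(k,i)} . $$
Here the signs $\sigma_{k,i}\in\{\pm1\}$ and the rows $h(k,i)\in\{1,\dots,M\}$ are uniform and all independent. We write $\omega=\sum_iw_i$, and $\kappa$ denotes any number with $\max_iw_i\le\kappa/d$.

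Every realization satisfies $\|\Phi x\|_1\le\omega\|x\|_1$. The seminorm $x\mapsto\E\|\Phi x\|_1$ is invariant under permutations and sign changes. In particular it does not increase when coordinates are set to zero.

\begin{lemma}\label{mcd}
For a layer $\Phi$, fixed $x\in\R^n$ and $y\in\R^M$, and $t>0$,
$$ \P\Big(\big|\|y+\Phi x\|_1-\E\|y+\Phi x\|_1\big|>t\Big)\le2\exp\Big(-\frac{t^2d}{2\kappa^2\|x\|_2^2}\Big). $$
\end{lemma}

\begin{proof}
Changing the pair $(\sigma_{k,i},h(k,i))$ changes the norm by at most $2w_i|x_k|$. The squares of these numbers sum to at most $4\kappa^2\|x\|_2^2/d$. Apply the bounded differences inequality \cite{McD}.
\end{proof}

\subsection{Analytic ingredients}\label{analytic}

We begin with two properties of the block norm.

\begin{lemma}\label{block}
Let $\|x\|=1$ and $|x_1|\ge|x_2|\ge\cdots$.
\begin{enumerate}
\item[(i)] For $1\le k\le s$ we have $|x_k|\le1/k$ and $\|x_{>k}\|_2^2\le1/k$.
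\item[(ii)] For all $A,B>0$ we can write $x=u+v$ with $A\|u\|_1+B\sqrt s\|v\|_2\le\sqrt{A^2+B^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound follows from $\|x_{S_1}\|_1\le1$, and it gives $\|x_{(k,s]}\|_2^2\le1/k-1/s$. Every entry of $x_{S_{\ell+1}}$ has magnitude at most $\|x_{S_\ell}\|_1/s$. Hence $\|x_{>s}\|_2^2\le\sum_\ell\|x_{S_\ell}\|_1^2/s=1/s$.

(ii) By duality, the minimum of $A\|u\|_1+B\sqrt s\|v\|_2$ over all decompositions is the maximum of $\langle g,x\rangle$ over $\|g\|_\infty\le A$, $\|g\|_2\le B\sqrt s$. Let $g^*$ be the decreasing rearrangement of $|g|$. Then
$$ \langle g,x\rangle\le\sum_{\ell\ge1}g^*_{(\ell-1)s+1}\|x_{S_\ell}\|_1\le\Big(\sum_{\ell\ge1}(g^*_{(\ell-1)s+1})^2\Big)^{1/2}\le\Big(\|g\|_\infty^2+\frac{\|g\|_2^2}{s}\Big)^{1/2}. $$
In the last step, each term with $\ell\ge2$ is bounded by the mean square of the preceding block.
\end{proof}

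The next proposition is what makes the constants exact. It uses the first-order condition in \eqref{DJ} to obtain a growth estimate.

\begin{prop}\label{goodnu}
For $D>D_J$ there is a measure $\nu=\frac\lambda q\sum_{i=1}^q\delta_{z_i}\in\mathcal L$ such that
$$ F_J(\nu)<D^2,\qquad \gamma(\nu)=1,\qquad \gamma(t\nu)\ge\sqrt t\quad\text{for all }t\ge1. $$
\end{prop}

\begin{proof}
For $J\ge1$ we have $(J+0.336)^2+1.514<(J+0.29)(J+1.58)$. So by \eqref{numerics} we can choose $\nu$ with
\begin{equation}\label{choice}
F_J(\nu)<\min\{D^2,\ (J+0.29)(J+1.58)\}.
\end{equation}
Replace the jump law by the uniform law on a list of $q$ equally spaced quantiles. As $q\to\infty$, the jumps can be coupled to converge in $L_2$, so $\alpha,\beta,\gamma$ converge. We may therefore assume that $\nu$ has the stated form.

Let $g(t)=\gamma(t\nu)=I[t\psi_\nu]$. We have $\alpha(t\nu)=t\alpha(\nu)$ and $\beta(t\nu)=\sqrt t\beta(\nu)$. By \eqref{gab}, $F_J(t\nu)$ tends to infinity both as $t\to0$ and as $t\to\infty$. Replace $\nu$ by a multiple that minimizes $F_J(t\nu)$, and then dilate it so that $g(1)=1$. This preserves \eqref{choice}. The derivative
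$$ g'(t)=\frac2\pi\int_0^\infty\psi_\nu(u)e^{-t\psi_\nu(u)}\,\frac{du}{u^2} $$
is strictly decreasing and log-convex, and $g'(0)=\alpha$. With $p=g'(1)$, stationarity of $F_J(t\nu)$ at $t=1$ reads
$$ \alpha(\alpha+J-1)(1-p)=\beta^2\big(p-\tfrac12\big). $$

We claim that $p\ge3/4$. Otherwise $\beta^2>\alpha(\alpha+J-1)$, so $F_J(\nu)>(\alpha+J-1)(2\alpha+J-1)$. Then \eqref{choice} forces $\alpha<1.29$, and log-convexity gives the contradiction
$$ 1=\int_0^1g'(t)\,dt\le\int_0^1 1.29^{1-t}\,0.75^t\,dt=\frac{0.54}{\log1.72}<1 . $$

Let $y=-g''(1)/g'(1)>0$. By log-convexity, $g'(t)\ge\frac34e^{-y(t-1)}$ for all $t>0$. Integrating over $[0,1]$ gives $1\ge\frac34(1+y/2+y^2/6)$, so $y<0.6$. Integrating over $[1,t]$ now gives
$$ g(t)\ge1+\tfrac54\big(1-e^{-0.6(t-1)}\big),\qquad t\ge1 . $$
In particular $g(2)\ge3/2$ and $g(4)\ge2$. Since $g$ is concave, $g(t)\ge(1+t)/2\ge\sqrt t$ on $[1,2]$, and $g(t)\ge1+t/4\ge\sqrt t$ on $[2,4]$.

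Finally, $\psi_\nu(2u)\le4\psi_\nu(u)$, so $g(4t)\ge I[t\psi_\nu(2\,\cdot)]=2g(t)$. This extends the bound from $[1,4]$ to all $t\ge1$.
\end{proof}

\begin{prop}\label{poisson}
Let $\nu$ be as in Proposition \ref{goodnu}, and let $\xi_1,\xi_2,\dots$ be independent copies of $Z_{\nu/s}$. Then $N(x)=s\,\E|\sum_kx_k\xi_k|$ satisfies
$$ \|x\|\le N(x)\le\min\{\alpha\|x\|_1,\ \beta\sqrt s\|x\|_2\}. $$
\end{prop}

\begin{proof}
We have $N(x)=sI[\frac1s\sum_k\psi_\nu(x_k\,\cdot)]$, and the upper bounds follow as in \eqref{gab}.

For the lower bound let $\|x\|=1$, and let $b_\ell$ run over the nonzero block sums $\|x_{S_\ell}\|_1$. The function $N$ is convex and invariant under permutations and sign changes. So it does not increase when we replace every entry in the $\ell$th block by $b_\ell/s$. Since $\sum b_\ell^2=1$, concavity of $I$ yields
$$ N(x)\ge I\Big[\sum_\ell\psi_\nu(b_\ell\,\cdot)\Big]\ge\sum_\ell b_\ell^2\,I\big[b_\ell^{-2}\psi_\nu(b_\ell\,\cdot)\big]=\sum_\ell b_\ell^3\,\gamma(b_\ell^{-2}\nu)\ge\sum_\ell b_\ell^2=1 . $$
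\end{proof}

We now reproduce $N$ by a layer. The weights are the same in every column, which is important for the failure probability.

\begin{lemma}\label{toplayer}
Let $\nu$ be as in Proposition \ref{goodnu}, let $0<\eps<1/2$, and let $M\ge\eps^{-1}\max\{qs/\lambda,4\}$. Put $d=q\lfloor\lambda M/(qs)\rfloor$. Let $\Phi$ be the layer with $M$ rows whose weights are $sz_1/M,\dots,sz_q/M$, each repeated $d/q$ times. Then $\omega\le\alpha$, one may take $\kappa=\lambda\max_iz_i$, and
$$ (1-\eps)\|x\|\le\E\|\Phi x\|_1\le(1+\eps)\beta\sqrt s\|x\|_2 . $$
\end{lemma}

\begin{proof}
The number $\theta=ds/(\lambda M)$ lies in $[1-\eps,1]$. We have $\omega=\theta\alpha$ and $s/M\le\lambda/d$, which gives the first two claims. Each coordinate of $(M/s)\Phi x$ has characteristic function
$$ e^{-\phi(t)}=\prod_k\prod_{i=1}^q\Big(1-\frac{1-\cos(tx_kz_i)}{M}\Big)^{d/q}, $$
so $\E\|\Phi x\|_1=sI[\phi]$. For $0\le u\le2/M$ we have $u\le-\log(1-u)\le(1+\eps)u$. Hence $\phi$ lies between $1-\eps$ and $1+\eps$ times $\frac1s\sum_k\psi_\nu(x_k\,\cdot)$. Monotonicity and concavity of $I$ give $(1-\eps)N(x)\le\E\|\Phi x\|_1\le(1+\eps)N(x)$. Now apply Proposition \ref{poisson}.
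\end{proof}

\subsection{Combinatorial ingredients}\label{combinatorial}

We count collisions, as in \cite{BGIKS,KW}. Given a layer and a vector $x$, regard the pair $(k,i)$ as a ball of mass $w_i|x_k|$ thrown into row $h(k,i)$. Throw the balls in lexicographic order, and say that a ball \emph{collides} if its row is already occupied.

A ball that does not collide raises the $\ell_1$ norm of the partial sum by its mass. A ball that collides lowers it by at most its mass. So, if $W$ is the mass of the colliding balls with $k_0<k\le k_1$, then
\begin{equation}\label{collide}
\|\Phi x_{(0,k_1]}\|_1\ge\omega\|x_{(k_0,k_1]}\|_1-2W .
\end{equation}
Given the past, each of these balls collides with probability at most $k_1d/M$. Taking $k_0=0$ and expectations, we obtain
\begin{equation}\label{sparsemean}
\E\|\Phi x\|_1\ge(1-2kd/M)\,\omega\|x\|_1\qquad\text{for every $k$-sparse }x .
\end{equation}

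The next proposition says that a layer detects everything outside the $k_0$ largest coordinates, with a reliability that grows with $k_0$.

\begin{prop}\label{detect}
Let $\Phi$ be a layer, and let $\|x\|=1$ with $|x_1|\ge|x_2|\ge\cdots$. Let $0\le k_0<k_1\le s$ be integers with $\rho=k_1d/M\le1$, and let $\eps>0$. Then
$$ \|\Phi x\|_1\ge(1-\rho)\,\E\|\Phi x_{>k_0}\|_1-3\eps $$
outside an event of probability at most
$$ \Big(\frac{e\kappa\rho}{\eps}\Big)^{\eps d(k_0+1)/\kappa}+2\exp\Big(-\frac{\eps^2dk_1}{2\kappa^2}\Big). $$
\end{prop}

\begin{proof}
We may assume $\kappa\rho<\eps$. By Lemma \ref{block}(i), each ball with $k_0<k\le k_1$ has mass at most $b=\kappa/(d(k_0+1))$. Their total mass is at most $\kappa$. For $t>0$ and $u\in[0,1]$ we have $e^{tu}-1\le ue^t$, so successive conditioning gives $\E e^{tW/b}\le\exp(\rho\kappa e^t/b)$. Markov's inequality with $e^t=\eps/(\kappa\rho)$ yields
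$$ \P(W>\eps)\le(e\kappa\rho/\eps)^{\eps/b}. $$

Now condition on the first $k_1$ columns. The vector $y=\Phi x_{(0,k_1]}$ is supported on at most $\rho M$ rows. The coordinates of $\Phi x_{>k_1}$ are centered and identically distributed. Using Jensen's inequality on the support of $y$, we get
$$ \E\|y+\Phi x_{>k_1}\|_1\ge\|y\|_1+(1-\rho)\E\|\Phi x_{>k_1}\|_1 . $$
Apply Lemma \ref{mcd} with $t=\eps$, using $\|x_{>k_1}\|_2^2\le1/k_1$, and then apply \eqref{collide}. Outside an event of the stated probability,
$$ \|\Phi x\|_1\ge\omega\|x_{(k_0,k_1]}\|_1+(1-\rho)\E\|\Phi x_{>k_1}\|_1-3\eps . $$
It remains to note that $\E\|\Phi x_{>k_0}\|_1\le\omega\|x_{(k_0,k_1]}\|_1+\E\|\Phi x_{>k_1}\|_1$.
\end{proof}

\begin{remark}
The balls-into-bins proposition in the arXiv version of \cite{KW} states the failure probability $2se^{-\eps^2m/2}$ for a binary matrix and any fixed $s$-sparse vector. This cannot hold for large $s$ and $m$. Two given columns coincide with probability $\binom{m}{m/s}^{-1}\ge(es)^{-m/s}$, and then a $2$-sparse vector is annihilated. We do not use that statement.
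\end{remark}

\section{Proof of Theorem \ref{main}}\label{proofmain}

Take $\nu$ from Proposition \ref{goodnu}. Put $A=\alpha+J-1$ and $B=(1+\eps)\beta+J\eps$. Since $A^2+\beta^2=F_J(\nu)<D^2$, we can fix $\eps\in(0,1/(6J))$ so small that
\begin{equation}\label{epschoice}
\sqrt{A^2+B^2}+J\eps\le(1-6J\eps)D .
\end{equation}
Let $s_0$ be a sufficiently large constant. All constants in this section depend only on $J$ and $D$.

\medskip\noindent\emph{The matrix.}
Let $M=\lfloor m/J\rfloor$ and $r=s^{1/J}$. Let $\Phi_J$ be the layer of Lemma \ref{toplayer}, and let $d_J$ be its number of weights. If $s\ge s_0$, then for $1\le j<J$ let $\Phi_j$ be the layer with $M$ rows and $d_j=\lfloor M/r^j\rfloor$ weights, all equal to $1/d_j$. If $s<s_0$, put $\Phi_j=0$ for $j<J$. Since $m\ge Cs$, every layer has $d_j\asymp M/r^j$ and $\kappa=\mathcal O(1)$.

Let $\Phi$ be the vertical stack of these independent matrices, padded with zero rows, and set
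$$ \Psi=\Phi/(1-6J\eps). $$
Fix $x$. We may assume that $\|x\|=1$ and $|x_1|\ge|x_2|\ge\cdots$.

\medskip\noindent\emph{The upper bound.}
For $j<J$, $s\ge s_0$ and any $v$, the Cauchy--Schwarz inequality gives
$$ \E\|\Phi_jv\|_1\le\sqrt{M/d_j}\,\|v\|_2\le\sqrt{2s/r}\,\|v\|_2\le\eps\sqrt s\|v\|_2 . $$
Together with Lemma \ref{toplayer}, this shows that $\E\|\Phi v\|_1\le B\sqrt s\|v\|_2$. Moreover, $\|\Phi u\|_1\le A\|u\|_1$ always holds.

Write $x=u+v$ as in Lemma \ref{block}(ii). Then $\|v\|_2^2=\mathcal O(1/s)$. Apply Lemma \ref{mcd} to each $\Phi_jv$ with $t=\eps$. Outside an event of probability $2Je^{-cm}$,
$$ \|\Phi x\|_1\le A\|u\|_1+B\sqrt s\|v\|_2+J\eps\le\sqrt{A^2+B^2}+J\eps . $$
By \eqref{epschoice}, this gives $\|\Psi x\|_1\le D$. Both entries of the maximum in the theorem are $\mathcal O(1)$, so this failure probability is small enough.

\medskip\noindent\emph{The lower bound from one layer.}
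Lemmas \ref{mcd} and \ref{toplayer}, applied to $\Phi_J$, give
\begin{equation}\label{low1}
\P(\|\Psi x\|_1<1)\le\P(\|\Phi_Jx\|_1<1-2\eps)\le2\exp\Big(-\frac{cm}{s\|x\|_2^2}\Big).
\end{equation}
If $s<s_0$, this completes the proof, because $\|x\|_2\le1$.

\medskip\noindent\emph{The lower bound from all layers.}
Let $s\ge s_0$. Put $n_j=\lfloor\eps r^j\rfloor$ for $0\le j<J$, so that $n_0=0$. For $1\le j\le J$, apply Proposition \ref{detect} to $\Phi_j$ with $k_0=n_{j-1}$ and $k_1=\lceil r^{j-1/2}\rceil$. Then
$$ \rho=\mathcal O(r^{-1/2}),\qquad d_j(k_0+1)\ge cm/r,\qquad d_jk_1\ge cm/\sqrt r . $$
For large $s_0$ we have $\rho\le\eps$ and $e\kappa\rho/\eps\le r^{-1/4}$. So, outside an event of probability $3J\exp(-cm\log r/r)$,
$$ \|\Phi_jx\|_1\ge(1-\eps)\E\|\Phi_jx_{>n_{j-1}}\|_1-3\eps\qquad\text{for all }j . $$
For $j<J$ we have $n_jd_j/M\le\eps$. By \eqref{sparsemean}, the expectation on the right is at least $(1-2\eps)\|x_{(n_{j-1},n_j]}\|_1$. For $j=J$ it is at least $(1-\eps)\|x_{>n_{J-1}}\|$. The triangle inequality gives
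$$ \sum_{j<J}\|x_{(n_{j-1},n_j]}\|_1+\|x_{>n_{J-1}}\|\ge\|x\|=1 . $$
Therefore $\|\Phi x\|_1\ge(1-\eps)(1-2\eps)-3J\eps\ge1-6J\eps$. We have shown that
$$ \P(\|\Psi x\|_1<1)\le3J\exp\big(-cm\log(2s)/s^{1/J}\big). $$
Taking the better of this bound and \eqref{low1} proves the theorem. \qed

\section{Proof of Theorem \ref{sharp}}\label{proofsharp}

Fix $D\ge1$ and a small $\eps>0$ with $1/\eps\in\N$. In this section, constants in $\mathcal O(\cdot)$ depend only on $D$. In Sections \ref{tests}--\ref{entropy} we assume that $s\ge s_0$, where $s_0=s_0(D,\eps)$ is sufficiently large.

\subsection{The test vectors}\label{tests}

Let $\zeta_0,\zeta_1,\dots$ be independent and uniform on $\{\pm e_1,\dots,\pm e_n\}$. For a fixed matrix $T\in\R^{m\times n}$, put
$$ V=T\zeta_0,\qquad V_\ell=T\zeta_\ell,\qquad \Sigma_k=V_1+\dots+V_k . $$

\begin{lemma}\label{testset}
Let $n\ge s^5$ and $\delta=2n^{-1/2}$. There are finite sets $X\subset X_{\rm all}\subset\R^n$, with $|X|\le n^4$, that have the following property. Suppose that $T$ satisfies \eqref{embed} on $X_{\rm all}$, or that $m\le n$ and $T$ satisfies \eqref{embed} on $X$. Then $\|V\|_1\le D$, and
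\begin{align}
\P\big(\|\Sigma_k\|_1<(1-\eps)k\big)&\le\delta &&\text{for }1\le k\le s,\label{H1}\\
\E\Big\|aV+\frac{b\,\Sigma_L}{\sqrt{Ls}}\Big\|_1&\le D+\mathcal O(\eps) &&\text{for }L\in\{s\eps^{-2},s\eps^{-6}\},\ a,b\ge0,\ a^2+b^2=1.\label{H2}
\end{align}
\end{lemma}

\begin{proof}
Consider the random vectors
$$ \zeta_1+\dots+\zeta_k\quad(k\le s),\qquad a\zeta_0+\frac{b}{\sqrt{Ls}}(\zeta_1+\dots+\zeta_L), $$
where $L$ is as in \eqref{H2} and $(a,b)$ runs over $1/\eps+1$ equally spaced points of the quarter circle, endpoints included. There are at most $2s$ such \emph{types}, and all their values have $\ell_1$ norm at most $s$.

Call an outcome \emph{proper} if the $\zeta_\ell$ involved have distinct supports. This fails with probability at most $(s\eps^{-6}+1)^2/n\le n^{-1/2}$. A proper vector of the first kind has $\|x\|=k$. A proper vector of the second kind has $\|x\|^2\le(a+\eps)^2+b^2\le(1+\eps)^2$. Let $X_{\rm all}$ consist of all proper vectors of all types; it contains $e_1,\dots,e_n$.

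Let $\mathcal T$ be the set of $n\times n$ matrices with entries in $[-D,D]\cap n^{-2}\mathbb Z$, so that $|\mathcal T|\le(3Dn^2)^{n^2}$. Call $x$ \emph{bad} for $T'\in\mathcal T$ if
$$ \|T'x\|_1\notin\big[\,\|x\|-\eps/2,\ D\|x\|+\eps/2\,\big]. $$
Draw $n^3$ independent samples from each type, conditioned on being proper. If the bad vectors for $T'$ have conditional probability above $n^{-1/2}$ in some type, then the samples miss them with probability at most $\exp(-n^{5/2})$. Since $2s|\mathcal T|\exp(-n^{5/2})<1$, we can fix samples for which no such miss occurs. Let $X$ consist of these samples and $e_1,\dots,e_n$. Then $|X|\le2sn^3+n\le n^4$.

Under either hypothesis, the columns of $T$ have $\ell_1$ norm at most $D$. We claim that in each type, with probability at least $1-\delta$, the vector $x$ is proper and
$$ \|x\|-\eps\le\|Tx\|_1\le D\|x\|+\eps . $$
This is clear under the first hypothesis. Under the second, pad $T$ to $n$ rows and round its entries toward zero to obtain $T'\in\mathcal T$. Every test vector has $\|(T-T')x\|_1\le s/n\le\eps/2$. So no sample is bad for $T'$, and the claim follows from the choice of the samples.

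The claim gives \eqref{H1}. For the chosen points $(a,b)$, it bounds the expectation in \eqref{H2} by $D(1+\eps)+\eps+\delta Ds=D+\mathcal O(\eps)$. This expectation is a seminorm in $(a,b)$ which is $\mathcal O(1)$ at $(1,0)$ and $(0,1)$. Hence the bound extends to the whole quarter circle.
\end{proof}

In the next two subsections, $T$ is any matrix satisfying the conclusions of Lemma \ref{testset}.

\subsection{Extracting a compound Poisson law}

For $1\le i\le m$, let $f_i$ be the nonincreasing rearrangement on $(0,1)$ of the random variable $|V(i)|$. By breaking ties with independent randomness, we can define uniform variables $U(i)$ on $(0,1)$ such that $|V(i)|=f_i(U(i))$ almost surely and $(V,U)$ has the same law as $(-V,U)$. Attach such variables $U_\ell$ independently to each $V_\ell$.

For an interval $Q$, let $V^Q$ be the vector with coordinates $V(i)\mathbf 1_{\{U(i)\in Q\}}$. Put $\Sigma_k^Q=V_1^Q+\dots+V_k^Q$ and
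$$ \mu(Q)=\E\|V^Q\|_1=\sum_i\int_Qf_i . $$
The measure $\mu$ has total mass at most $D$. Since $f_i(u)\le u^{-1}\int_0^1f_i$, we have
\begin{equation}\label{dense}
\sum_if_i(u)\le\frac Du,\qquad
\E\|\Sigma_k^{(u,1)}\|_1\le\sum_i\Big(k\int_u^1f_i^2\Big)^{1/2}\le D\sqrt{k/u}.
\end{equation}

We also use the following consequence of the mean central limit theorem \cite{Ess,Gol}. If $\xi_1,\dots,\xi_L$ are i.i.d.\ and centered, with variance $\sigma^2$ and $|\xi_\ell|\le R$, then, for an absolute constant $C_0$,
\begin{equation}\label{clt}
\Big|\,\E|\xi_1+\dots+\xi_L|-\sigma\sqrt{2L/\pi}\,\Big|\le C_0R .
\end{equation}

\begin{prop}\label{extract}
Let $\Lambda=\mu((\eps^{-2}/s,\eps])$. There is $\nu\in\mathcal L$ with
$$ \gamma(\nu)\ge1-\mathcal O(\eps),\qquad \sqrt{(\alpha(\nu)+\Lambda)^2+\beta(\nu)^2}\le D+\mathcal O(\eps). $$
\end{prop}

\begin{proof}
Put $Q_0=(0,\eps^2/s]$ and $Q_1=(\eps^2/s,\eps^{-2}/s]$. Let $\nu_i$ be the image of the measure $s\,du$ on $Q_1$ under $f_i/s$, with any atom at zero removed. Write $\alpha_i,\beta_i,\gamma_i$ for its three parameters, taken to be zero if $\nu_i=0$. Thus
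$$ \alpha_i=\int_{Q_1}f_i,\qquad\beta_i^2=\frac2{\pi s}\int_{Q_1}f_i^2 . $$
Given $U_1(i),U_2(i),\dots$, the coordinate $\Sigma_L(i)$ is a sum with independent random signs. Deleting terms from such a sum does not increase its mean absolute value. We use this in Steps 1 and 3.

\emph{Step 1: the largest entries are negligible.} Take $L=s\eps^{-2}$, so that $Q_0=(0,1/L]$. Restrict to the event that exactly one of $U_1(i),\dots,U_L(i)$ lies in $Q_0$, and keep only that term. This gives
$$ \E|\Sigma_L(i)|\ge L(1-1/L)^{L-1}\int_{Q_0}f_i\ge\frac Le\int_{Q_0}f_i . $$
Summing over $i$ and using \eqref{H2} with $a=0$, we get $\mu(Q_0)=\mathcal O(\sqrt{s/L})=\mathcal O(\eps)$.

\emph{Step 2: a flat block.} By \eqref{H1} and $\delta\le\eps$, we have $\E\|\Sigma_s\|_1\ge(1-2\eps)s$. Step 1 and \eqref{dense} then give $\E\|\Sigma_s^{Q_1}\|_1\ge(1-\mathcal O(\eps))s$. The variable $\Sigma_s^{Q_1}(i)/s$ has characteristic function $(1-\psi_{\nu_i}/s)^s$, and $0\le\psi_{\nu_i}/s\le2\eps^{-2}/s\le\eps$. So its mean absolute value is at most $I[\psi_{\nu_i}/(1-\eps)]\le\gamma_i/(1-\eps)$. Hence
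$$ \sum_i\gamma_i\ge1-\mathcal O(\eps). $$

\emph{Step 3: a spike and a tail.} Take $L=s\eps^{-6}$ and $W=\Sigma_L/\sqrt{Ls}$. Keep only the terms with $U_\ell(i)\in Q_1$, and apply \eqref{clt} and \eqref{dense}:
$$ \E\|W\|_1\ge\sum_i\beta_i-\frac{C_0}{\sqrt{Ls}}\sum_if_i(\eps^2/s)\ge\sum_i\beta_i-C_0D\eps . $$
For a number $v$ and a symmetric variable $Y$, we have $\E|v+Y|=\E\max\{|v|,|Y|\}$. Since $W$ is symmetric and independent of $(V,U)$, splitting according to whether $U(i)\le\eps$ gives
$$ \E|aV(i)+bW(i)|\ge a\int_0^\eps f_i+(1-\eps)\,b\,\E|W(i)| . $$
Sum over $i$, use \eqref{H2}, and maximize over $(a,b)$. The result is
$$ \Big(\big(\textstyle\sum_i\alpha_i+\Lambda\big)^2+\big(\sum_i\beta_i\big)^2\Big)^{1/2}\le D+\mathcal O(\eps). $$

\emph{Step 4: merging the rows.} Discard the rows with $\nu_i=0$; by Step 2, some rows remain. Put $\theta_i=\beta_i/\sum_j\beta_j$, let $\tilde\nu_i$ be the dilation of $\nu_i$ by $1/\theta_i$, and set $\nu=\sum_i\theta_i\tilde\nu_i$. Then $\alpha(\nu)=\sum_i\alpha_i$. Every $\tilde\nu_i$ has $\beta(\tilde\nu_i)=\sum_j\beta_j$, so $\beta(\nu)=\sum_j\beta_j$. By concavity of $I$, $\gamma(\nu)\ge\sum_i\theta_i\gamma(\tilde\nu_i)=\sum_i\gamma_i$.
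\end{proof}

\subsection{An entropy estimate}\label{entropy}

\begin{prop}\label{window}
Let $1/s\le p<p'\le\eps$ and $p'\ge2\eps^{-2}/s$. If $\mu((p,p'])\le1-(2D+3)\eps$, then
$$ \log(1/\delta)\le C_1\Big(1+\frac p{p'}\,m\log s\Big), $$
where $C_1$ depends only on $D$ and $\eps$.
\end{prop}

\begin{proof}
Choose an even integer $k$ with $1/(\eps^2p')\le k\le2/(\eps^2p')$. Then $k\le s$. We will change the law of $\Sigma_k$, at a small cost in entropy, so that the large entries cancel in pairs.

Let $\tau=\eps/(pm)$, and let $Y\in\mathbb Z^m$ be $V^{(0,p]}/\tau$ with its coordinates rounded toward zero. The vector $V^{(0,p]}$ has at most $pm$ nonzero coordinates on average, so
$$ \E\|V^{(0,p]}-\tau Y\|_1\le\eps,\qquad\|Y\|_1\le Dpm/\eps . $$
Compare the law of $Y$ with the probability distribution $y\mapsto(\frac{1-p}{1+p})^mp^{\|y\|_1}$ on $\mathbb Z^m$. This bounds the Shannon entropy of $Y$:
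$$ H(Y)\le m\log\frac{1+p}{1-p}+\frac{Dpm}{\eps}\log\frac1p=\mathcal O(\eps^{-1}pm\log s). $$

Let $(V',U')$ be a conditionally independent copy of $(V,U)$ given $Y$. With respect to the law of two independent copies, the law of this pair has density $1/\P(Y=y)$ where both rounded vectors equal $y$, and density zero where they differ. Its relative entropy is therefore $H(Y)$.

Let $\widetilde\Sigma$ be the sum of $k/2$ independent copies of $V-V'$. By symmetry of $V$ and the data processing inequality, the law of $\widetilde\Sigma$ has relative entropy at most $kH(Y)/2$ with respect to the law of $\Sigma_k$.

Split each summand of $\widetilde\Sigma$ according to the ranges $(0,p]$, $(p,p']$ and $(p',1)$. In the first range, the terms $\tau Y$ cancel. In the third, apply \eqref{dense} separately to the $k/2$ independent copies of $V$ and to those of $V'$. This gives
$$ \E\|\widetilde\Sigma\|_1\le\eps k+\mu((p,p'])\,k+2D\sqrt{k/p'}\le\big(\eps+\mu((p,p'])+2D\eps\big)k\le(1-2\eps)k . $$
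By Markov's inequality, the set $\{z:\|z\|_1<(1-\eps)k\}$ has probability at least $\eps$ under the law of $\widetilde\Sigma$. By \eqref{H1}, it has probability at most $\delta$ under the law of $\Sigma_k$. Data processing, applied to the indicator of this set, gives
$$ \eps\log(1/\delta)-\log2\le kH(Y)/2 . $$
Inserting the bounds on $k$ and $H(Y)$ finishes the proof.
\end{proof}

\subsection{Conclusion of the proof}

\noindent\emph{Part (a).} We may assume $1\le D<D_1$. Take $n=s^5$. If some matrix satisfies \eqref{embed} on $X_{\rm all}$, then Proposition \ref{extract} and $\Lambda\ge0$ give $D_1\le\sqrt{F_1(\nu)}\le D+\mathcal O(\eps)$. This is false for small $\eps$.

\medskip\noindent\emph{Part (b), upper bound.} Theorem \ref{main} and a union bound give a suitable matrix $T$ with $\mathcal O(s+s^{1/J}\log K/\log(2s))$ rows $T_i$. The vector $(\|Tx\|_1)_{x\in X}$ lies in the cone generated by the vectors $(|\langle T_i,x\rangle|)_{x\in X}$. By Carath\'eodory's theorem, at most $K$ rescaled rows produce the same norms on $X$.

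\medskip\noindent\emph{Part (b), lower bound.} We first record two standard estimates; for the first, compare \cite{CS,LMN}. Let $h$ be the largest power of two with $h\le\min\{s,K/2\}$. Suppose that $T$ satisfies \eqref{embed} on $e_1,\dots,e_h$ and on the rows $y_1,\dots,y_h$ of an $h\times h$ Hadamard matrix. Then
$$ h^2\le\frac1h\sum_j\|Ty_j\|_1^2\le\frac mh\sum_j\|Ty_j\|_2^2=m\sum_j\|Te_j\|_2^2\le mhD^2 . $$
Thus
\begin{equation}\label{had}
m(s,K,D)\ge\min\{s,K\}/(4D^2).
\end{equation}

Next, let $T$ satisfy \eqref{embed} on the vectors $e_i$ and $e_i-e_j$ with distinct $i,j\le\lfloor\sqrt K\rfloor$. The corresponding columns are $1$-separated and lie in the $\ell_1$ ball of radius $D$. Comparing volumes gives $\lfloor\sqrt K\rfloor\le(2D+1)^m$. Since also $m\ge1$, we get $m(s,K,D)\ge c\log K$.

The last estimate settles the case $s<s_0$, and \eqref{had} settles the case $K<s^{20}$. So assume $s\ge s_0$ and $K\ge s^{20}$. In view of \eqref{had}, it remains to prove
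\begin{equation}\label{goal}
m(s,K,D)\ge c\,s^{1/J}\log K/\log s .
\end{equation}
Put $n=\lfloor K^{1/4}\rfloor\ge s^5$. Let $T$ have $m$ rows and satisfy \eqref{embed} on the set $X$ of Lemma \ref{testset}. If $m>n$, then $m\ge sn^{4/5}\ge cs\log K$, which is enough. Otherwise the conclusions of Lemma \ref{testset} hold.

Put $R=(\eps^3s)^{1/J}\ge2$ and $p_j=\eps R^{-j}$. The intervals $(p_j,p_{j-1}]$, $1\le j\le J$, partition $(\eps^{-2}/s,\eps]$. Suppose that each has $\mu$-measure above $1-(2D+3)\eps$. Then $\Lambda\ge(1-\mathcal O(\eps))J$, and the measure $\nu$ of Proposition \ref{extract} satisfies
$$ D_{J+1}\le\sqrt{(\alpha/\gamma+J)^2+(\beta/\gamma)^2}\le(1+\mathcal O(\eps))\sqrt{(\alpha+\Lambda)^2+\beta^2}\le D+\mathcal O(\eps). $$
Since $D<D_{J+1}$, this is false once $\eps=\eps(D)$ is small enough.

Hence Proposition \ref{window} applies to one of the intervals, with $p/p'=1/R$. It gives
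$$ \tfrac12\log n-\log2\le C_1\big(1+m\log s/R\big). $$
For large $s_0$, the additive constants total at most $\frac14\log n$. Therefore $m\ge R\log n/(4C_1\log s)$, which proves \eqref{goal}. \qed

\section{Discussion}\label{discussion}

The constant $D_1$ is an invariant of the block norms themselves. Let $c_1(n,s)$ be the infimal distortion of an arbitrary, possibly nonlinear, embedding of $(\R^n,\|\cdot\|_{1,2,s})$ into $L_1$. Then
$$ \sup_{n,s}c_1(n,s)=\lim_{s\to\infty}\sup_nc_1(n,s)=D_1 . $$
Indeed, Proposition \ref{poisson} with $J=1$ and Lemma \ref{block}(ii) give $\|x\|\le N(x)\le\sqrt{F_1(\nu)}\,\|x\|$, so $c_1(n,s)\le D_1$. Conversely, if a finite-dimensional normed space embeds into $L_1$ with distortion $D$, then for every $\eta>0$ it embeds linearly into some $\ell_1^m$ with distortion $D+\eta$. This is a standard consequence of weak$^*$ differentiation \cite{HM}; see \cite[Chapter 7]{BL}. Theorem \ref{sharp}(a) now gives the lower bound.

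Several questions remain. We have no closed form for $D_J$, and we do not determine $m(s,K,D)$ at the isolated values $D=D_J$. Nor do we track how the constants behave as $D$ approaches these values. For a fixed $s$ the optimal distortion may be smaller than $D_1$; it is $1$ when $s=1$. Finally, our lower bounds on the dimension concern linear maps only.

\section{Appendix}

Here we verify \eqref{numerics}. Only the definitions and the properties of $I$ listed in the introduction are used.

\subsection{Bounds on $D_J$}

By \eqref{gab}, $F_J\ge J^2+1$, so $D_J>J$.

For the upper bound, let $\nu_0$ be Lebesgue measure on $(0,1)$. Then $\alpha(\nu_0)=1/2$ and $\beta(\nu_0)^2=2/(3\pi)$. Let $R_k$ be a sum of $k$ independent uniform variables on $[-1,1]$. Integrating its piecewise polynomial density gives
$$ a_k:=\E|R_k|=\frac1{2^{k-1}(k+1)!}\sum_{0\le j<k/2}(-1)^j\binom kj(k-2j)^{k+1}. $$
Thus
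$$ (a_1,\dots,a_6)=\Big(\frac12,\ \frac23,\ \frac{13}{16},\ \frac{14}{15},\ \frac{1199}{1152},\ \frac{239}{210}\Big), $$
and $a_6\le a_k\le\sqrt{k/3}$ for $k\ge7$. These values give
\begin{equation}\label{series}
1.0181<e\,\gamma(\nu_0)=\sum_{k\ge1}\frac{a_k}{k!}<1.0183,\qquad\sum_{k\ge0}\frac{a_{k+1}}{k!}>1.783 .
\end{equation}
In particular $\gamma(\nu_0)>0.3745$, so $F_J(\nu_0)<(J+0.336)^2+1.514<(J+1)^2$. For $J=1$ this gives $D_1<1.82$.

\subsection{The lower bound on $D_1$}

For $w>0$ define
$$ \Delta(w)=\frac2\pi\int_0^\infty e^{-\psi_{\nu_0}(t)}\,\frac{1-\cos tw}{t^2}\,dt=\E|Z_{\nu_0}+w|-\E|Z_{\nu_0}|=\E(w-|Z_{\nu_0}|)_+ . $$
The tangent line inequality for the concave function $1-e^{-u}$ shows that every $\nu\in\mathcal L$ satisfies
$$ \gamma(\nu)\le\gamma(\nu_0)-\int\Delta\,d\nu_0+\int\Delta\,d\nu . $$
By \eqref{series},
$$ e\Big(\gamma(\nu_0)-\int\Delta\,d\nu_0\Big)=2\sum_{k\ge1}\frac{a_k}{k!}-\sum_{k\ge0}\frac{a_{k+1}}{k!}<0.2536 . $$

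Next we bound $e\Delta(w)=w+\sum_{k\ge1}\E(w-|R_k|)_+/k!$. If the density of $R_k$ is at most $\varphi$, then $\E(w-|R_k|)_+\le\varphi w^2$. We may take $\varphi=1/2$ for $k=1$, $\varphi=3/8$ for $k=3$, and $\varphi=1/3$ for $k\ge4$.

For $k=2$, the expectation equals $w^2/2-w^3/12$ if $w\le2$, and $w-2/3$ if $w\ge2$. Both are at most $w/27+7w^2/18$. In the first case the difference is $w(w-2/3)^2/12$, and in the second we use that $7w^2/18-w+2/3$ has no real root. Therefore
$$ e\Delta(w)\le\frac{55}{54}\,w+\Big(\frac12+\frac7{36}+\frac1{16}+\frac{e-8/3}{3}\Big)w^2\le1.0186\,w+0.7742\,w^2 . $$

It follows that $e\gamma\le0.2536+1.0186\,\alpha+0.7742\,\frac\pi2\beta^2$ for every $\nu$. Apply this to the dilation of $\nu$ by $t$, divide by $t$, and minimize over $t>0$:
$$ e\gamma\le1.0186\,\alpha+\sqrt{2\pi\cdot0.2536\cdot0.7742}\;\beta\le1.508\sqrt{\alpha^2+\beta^2}. $$
Hence $D_1\ge e/1.508>1.80$.

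\end{document}
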